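# The Number of Principal Components on an Arbitrary Shaped Region Needs a Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible PCA (FPCA) fits a rank-$k$ exponential family model to an arbitrary region $\mathcal S$ of an $n\times p$ matrix. It selects $k$ by a penalty proportional to the number of parameters. We show that no such penalty with a rank-free tuning parameter of order $\log|\mathcal S|$ is valid for all shapes, and we find the right order. On a fixed polygon, in every exponential family, one component beyond the true number $k_0$ can raise the loglikelihood by order $k_0(n+p)$. Thus BIC can be inconsistent once $k_0$ exceeds $\log|\mathcal S|$, contrary to the consistency theorem stated for FPCA. Conversely, on every region the loglikelihood ratio of the unconstrained rank-$k$ model is $O\{k(n+p)\}$, with no logarithmic factor. The minimal penalty over all shapes therefore has order $k^2(n+p)$. The extra factor is intrinsic. For normal data, the squared signal that any method needs to find $k_0$ is $k_0(n+p)$, up to powers of $\log k_0$, whereas order $n+p$ suffices on a full matrix.

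## 1 Introduction

The choice of the number of principal components (PCs) is well understood for a full matrix with standard normal errors. Let $N=n+p$. By Weyl's inequality, each superfluous PC lowers the residual sum of squares by at most the squared operator norm of the noise, which is at most $\{2+o_P(1)\}N$. This holds for every true rank $k_0$, so a penalty linear in the rank is enough.

Zhang, Yang, Song and Su [15] introduced FPCA to handle counts and regions of any shape, such as the lungs in a chest image. They select the rank by a generalized information criterion (GIC) with penalty $\kappa k(N-k)$. Their Theorem 2 states that BIC, where $\kappa=\log|\mathcal S|$, is consistent on every region of positive density when the signal is strong and $k_0=o\{\min(n,p)\}$. The goal of this article is to determine what the freedom of shape actually costs. The answer is as follows.

| | Full matrix, normal data | Worst region |
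|---|---|---|
| Tuning parameter $\kappa$ needed | at most $2+o(1)$ | order $k_0$ |
| Penalty needed | order $kN$ | order $k^2N$ |
| Squared signal needed by any method | order $N$ suffices | $k_0N$, up to $\log^4k_0$ |

In the last column, the first two rows hold for every exponential family and the third is for normal data. The lower bounds come from a polygon on which one additional PC releases all the existing PCs. They keep fitting the signal in one part of the region and also fit noise in another.

In the literature, information criteria for full matrices are studied in [2, 3]. The closest result for exponential families is Theorem 4 of Chen and Li [7]. It assumes bounded factors and independently missing entries, and it degenerates when some observation probabilities vanish. Its sufficient condition already has a factor $k_0+1$, multiplied by a diverging sequence. We remove the diverging sequence, the sampling model and the bound on the factors, and we prove that the factor $k_0+1$ is necessary on shaped regions.

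For least squares with arbitrary designs, Law, Ritov, Zhang and Zhu [11] obtain the rate $kN$ up to a logarithm. The covering bounds of Zhang and Kileel [16] also carry a logarithm. Such a loss would hide the transition of BIC. Some restriction on the true parameter is to be expected, since without one a logarithm appears even in logistic regression [6].

Section 2 contains the theorems and proofs. Section 3 applies them to BIC and to general penalties. Section 4 discusses what remains open.

## 2 Method

We fix the model in Section 2.1 and bound its likelihood ratio in Section 2.2. Section 2.3 gives consistent estimators of $k_0$. Sections 2.4 and 2.5 give the lower bounds.

### 2.1 Statistical Model

Let $f_\theta(x)=\exp\{x\theta-b(\theta)\}$ be densities with respect to a probability measure that is not a point mass. We assume that $b$ is finite near $0$, and we put $f_\theta=0$ where $b(\theta)=\infty$. This covers the normal, binomial and Poisson families with canonical links. A known dispersion is absorbed into $x$, so the normal family has variance one.

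We observe independent $x_e\sim f_{\theta^0_e}$ for $e=(i,j)\in\mathcal S$. Let $\mathcal M_k$ be the set of restrictions to $\mathcal S$ of matrices of rank at most $k$, for $0\le k\le\min(n,p)$. This is the simple FPCA model of [15]. The true number of PCs is the least $k_0$ with $\theta^0\in\mathcal M_{k_0}$, and we assume $k_0\ge1$.

Except in the normal family, all $\theta^0_e$ lie in a fixed compact interval $K$ in the interior of $\{b<\infty\}$. The fitted parameters are unrestricted.

Put $\varepsilon_e=x_e-b'(\theta^0_e)$ and
$$
B_e(z)=b(\theta^0_e+z)-b(\theta^0_e)-b'(\theta^0_e)z,\qquad L_e(z)=\varepsilon_ez-B_e(z).
$$
The loglikelihood ratio and the gain of the rank-$k$ model are
$$
L(\theta)=\sum_{e\in\mathcal S}L_e(\theta_e-\theta^0_e),\qquad G_k=2\sup_{\theta\in\mathcal M_k}L(\theta).
$$
Differences of gains do not depend on $\theta^0$, so they are statistics.

Let $D(\theta)=\sum_e\min\{(\theta_e-\theta^0_e)^2,1\}$. In the normal family we instead use $D(\theta)=\sum_e(\theta_e-\theta^0_e)^2$. The squared signal beyond rank $k$ is $\delta_k=\inf_{\mathcal M_k}D$. The letters $c$ and $C$ denote positive constants that may change between lines.

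### 2.2 Maximum Likelihood on an Arbitrary Region

Let $V\subset\mathbb R^{\mathcal S}$ be the image of a polynomial map of degree at most two in $d\ge1$ variables. Our case is $V=\mathcal M_k-\theta^0$ with $d=kN$. Put $\psi(y)=y^2/(1+y^2)$ and $\Psi(y)=\sum_e\psi(y_e)$. For $0<q<1$, put
$$
H(q)=\sum_{t\ge0}q^t\binom{2t+d}{d}\le(1-\sqrt q)^{-d-1}.
$$

The first lemma bounds a supremum by a trace, a device familiar from the symmetric subspace method [9]. The second uses the fact that a nearly diagonal Gram matrix has large rank [1].

**Lemma 1.** *Let $Q_e$ be independent random nonnegative polynomials of degree at most two, with $\mathrm EQ_e(y)\le1+qy^2$ for all real $y$. Then*
$$
\mathrm E\sup_{y\in V}\prod_e\frac{Q_e(y_e)}{1+y_e^2}\le H(q).
$$

**Proof.** Consider the unit vector $\Phi(y)=\bigotimes_e(1,y_e)/\sqrt{1+y_e^2}$, whose coordinates are indexed by the subsets $F$ of $\mathcal S$. Let $W_t$ be the span of the vectors $(\prod_{e\in F}y_e)_{|F|=t}$ for $y\in V$. Their coordinates are polynomials of degree at most $2t$ in $d$ variables, so $\dim W_t\le\binom{2t+d}d$.

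Let $P$ be the orthogonal projection onto $\bigoplus_tW_t$, and let $\Lambda=\bigotimes_e\operatorname{diag}(1,q)$. Then $P\Phi(y)=\Phi(y)$ on $V$, and $\operatorname{tr}(P\Lambda)\le H(q)$.

Write $Q_e(y)=(1,y)A_e(1,y)^\top$. We have $A_e\succeq0$ and $\mathrm EA_e\preceq\operatorname{diag}(1,q)$. With $A=\bigotimes_eA_e$, the product equals $\Phi(y)^\top A\Phi(y)\le\operatorname{tr}(PA)$. Independence gives $\mathrm EA\preceq\Lambda$. ◇

**Lemma 2.** *Fix $r,\eta\in(0,1)$ and a partition of $\{z:|z|>r\}$ into finitely many intervals. For each $m\ge1$ there is a list of at most $e^{\eta m+Cd}$ pairs $(T,(U_e)_{e\in T})$, with $T\subset\mathcal S$ and each $U_e$ an interval of the partition, such that every $y\in V$ with $\Psi(y)\le m$ satisfies*
$$
y_e\in U_e\ \text{ for } e\in T,\qquad \#\{e\notin T:|y_e|>r\}\le\eta m+Cd
$$
*for some pair in the list. Here $C$ depends only on $r$, $\eta$ and the number of intervals.*

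**Proof.** Let $n_0=\lfloor2q^{-m}H(q)\rfloor+1$. Consider families of points $w\in V$ with $\Psi(w)\le m$ whose vectors $\Phi(w)$ have pairwise inner products at most $1/n_0$ in absolute value.

Such a family has fewer than $n_0$ members. Indeed, $n_0$ members would have a Gram matrix of norm at most two, so that $\sum\Phi(w)\Phi(w)^\top\preceq2P$. Since
$$
\Phi(w)^\top\Lambda\Phi(w)=\prod_e\{1-\psi(w_e)+q\psi(w_e)\}\ge q^m,
$$
this would give $n_0q^m\le2H(q)$, a contradiction.

Take a maximal family. Every $y$ under consideration has a member $w$ with
$$
\prod_e|\cos(\arctan y_e-\arctan w_e)|=|\Phi(y)^\top\Phi(w)|>1/n_0 .
$$
The set $T_w=\{e:|w_e|>r/2\}$ has at most $m/\psi(r/2)$ elements. Each $e\notin T_w$ with $|y_e|>r$ contributes a factor at most $e^{-c}$, where $c$ depends only on $r$. So there are at most $c^{-1}\log n_0$ such entries.

Let $T=\{e\in T_w:|y_e|>r\}$, and let $U_e$ be the interval containing $y_e$. Given $w$, this pair is determined by the signs of at most $Cm$ quadratics in $d$ variables. By Warren's theorem [14, 8], $s\ge d$ quadratics have at most $(16es/d)^d$ sign vectors in $\{-,0,+\}^s$. Hence each $w$ yields at most $e^{\eta m/2+Cd}$ pairs. Finally, $\log n_0\le m\log(1/q)+C_qd$, and we take $q$ close enough to one. ◇

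**Theorem 1.** *There are $C_0,c_0>0$, depending only on the family and on $K$, such that for every region $\mathcal S$ and every $k\ge1$,*
$$
P\Big[\sup_{\theta\in\mathcal M_k}\{2L(\theta)+c_0D(\theta)\}>C_0kN\Big]\le2e^{-kN/40}.
$$
*In the normal family this holds for every $\theta^0$, with $C_0=4$ and $c_0=1/10$.*

**Proof.** All estimates are uniform in $e$. By convexity, $B_e\ge c_1\psi$ for some $c_1>0$.

Let $L_e^*=\sup_zL_e(z)$. For $z$ of a fixed sign, the events $\{L_e(z)>t\}$ are nested half-lines in $x_e$, each of probability at most $e^{-t}$. Hence $P(L^*_e>t)\le2e^{-t}$, and $W_e=L_e^*+|\varepsilon_e|+c_1$ has an exponential tail. Choose $r\in(0,1)$ and then $A>0$ such that
$$
r\,\mathrm E|\varepsilon_e|\le c_1/4,\qquad \mathrm E(W_e-A)_+\le c_1\psi(r)/4 .
$$

*Step 1: large coordinates.* We claim that there are $\gamma\in(0,c_1/8]$ and a finite partition of $\{|z|>r\}$ into intervals $U$ with
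$$
\mathrm E\exp\{\tfrac12\sup\nolimits_UL_e\}\le e^{-\gamma}. \tag{1}
$$
We use Wald's compactness argument [13]. Since $\log f_\theta(x)$ is concave in $\theta$, the limits $f_{\pm\infty}(x)$ exist, and $f_\theta(x)$ is upper semicontinuous on $[-\infty,\infty]$. Each limit has integral at most one and vanishes on a set of positive measure. Thus $\int\sqrt{f_\theta f_{\theta+z}}<1$ at every point of the compact set $\{\theta\in K,\ r\le|z|\le\infty\}$.

The integrands are dominated by $C\sqrt{\sup_\theta f_\theta}\,(\sqrt{f_{\min K}}+\sqrt{f_{\max K}})$, which is integrable by the tail bound for $L^*_e$. Therefore each point has a neighborhood on which the supremum of the integrand has integral below one. A finite subcover and its Lebesgue number give (1).

*Step 2: the other coordinates.* Put
$$
\zeta_e=r|\varepsilon_e|+\frac{(W_e-A)_+}{\psi(r)}-c_1+2\gamma,\qquad u_e(y)=\frac{\varepsilon_ey}{1+y^2}+\zeta_e\psi(y).
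$$
Then $\mathrm E\zeta_e\le-c_1/4$. Using $y=y/(1+y^2)+y\psi(y)$ when $|y|\le r$, and $L_e\le L_e^*$ otherwise, we obtain
$$
L_e(y)+2\gamma\psi(y)\le u_e(y)+A\,1\{|y|>r\}. \tag{2}
$$
Let $\xi_e=|\varepsilon_e|+|\zeta_e|$, so that $|u_e|\le\xi_e\sqrt\psi$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
$$
(1+y^2)e^{\lambda u_e(y)}\le1+\lambda\varepsilon_ey+(1+\lambda\zeta_e+\lambda^2\xi_e^2e^{\lambda\xi_e})y^2 .
$$
For a small constant $\lambda\le1/2$, the right side satisfies Lemma 1 with $q=1-\lambda c_1/8$. Applying the lemma to a coordinate projection of $V$, we get for every fixed $T$
$$
\mathrm E\exp\Big\{\lambda\sup_{y\in V}\sum_{e\notin T}u_e(y_e)\Big\}\le e^{Cd}. \tag{3}
$$

*Step 3: summation.* Choose $\eta$ with $\eta(1+\lambda A)\le\lambda\gamma/2$. Suppose that $m-1\le\Psi(y)<m$ and that $y$ matches the pair $(T,(U_e))$ of Lemma 2. By (2),
$$
\sum_eL_e(y_e)+\gamma\Psi(y)\le-\gamma(m-1)+A(\eta m+Cd)+\sum_{e\in T}\big(\sup\nolimits_{U_e}L_e+2\gamma\big)+\sum_{e\notin T}u_e(y_e).
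$$
By (1) and Jensen's inequality, each term of the sum over $T$ has exponential moment at most one at $\lambda$. These terms are independent of each other and of the supremum in (3). Summing over the pairs and over integers $m\ge1$ gives
$$
\mathrm E\exp\Big[\lambda\sup_{y\in V}\Big\{\sum_eL_e(y_e)+\gamma\Psi(y)\Big\}\Big]\le e^{Cd}\sum_me^{-\lambda\gamma m/2}.
$$
Since $2\psi(y)\ge\min(y^2,1)$, Markov's inequality proves the claim with $c_0=\gamma$.

*The normal family.* Let $h_\nu$ be the orthonormal multivariate Hermite polynomials. Then
$$
\exp\{\langle z,\varepsilon\rangle/2-\|z\|^2/8\}=\sum_\nu2^{-|\nu|}\frac{z^\nu}{\sqrt{\nu!}}\,h_\nu(\varepsilon).
$$
For $z\in0.36V$, the vectors $(z^\nu/\sqrt{\nu!})_{|\nu|=t}$ lie in a space of dimension at most $\binom{2t+d}d$, and their squared norms sum over $t$ to $e^{\|z\|^2}$. Project $(h_\nu(\varepsilon))_{|\nu|=t}$ onto this space and apply the Cauchy–Schwarz inequality. This gives
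$$
\mathrm E\sup_z\exp\{\langle z,\varepsilon\rangle-\tfrac54\|z\|^2\}\le H(1/4)\le2^{d+1}.
$$
The exponent equals $0.18(2L+D/10)$. The probability in the theorem is therefore at most $2^{d+1}e^{-0.72d}\le2e^{-d/40}$. ◇

### 2.3 Penalized Likelihood for the Number of PCs

We consider the GIC of [15], a criterion with a quadratic penalty, and the last large jump of the likelihood:
$$
\hat k_\kappa=\arg\min_k\{\kappa k(N-k)-G_k\},\qquad \hat k_Q=\arg\min_k\{2C_0k^2N-G_k\},
$$
$$
\hat k_J=\max\{k\ge1:G_k-G_{k-1}>C_0kN\},
$$
where the maximum of the empty set is zero. The last two do not require knowledge of $k_0$.

**Theorem 2.** *On every region, the following hold together with probability $1-O(e^{-N/40})$.*

*(a) If $\kappa>0$ and $\kappa(1-4k_0/N)>C_0(k_0+1)$, then $\hat k_\kappa\le k_0$. If also $c_0\delta_k>2\kappa(k_0-k)N$ for all $k<k_0$, then $\hat k_\kappa=k_0$.*

*(b) We have $\hat k_Q\le k_0$, with equality if $c_0\delta_k>3C_0(k_0^2-k^2)N$ for all $k<k_0$.*

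*(c) We have $\hat k_J\le k_0$, with equality if $c_0\delta_{k_0-1}>2C_0k_0N$.*

**Proof.** By Theorem 1, a union bound and $\mathcal M_0\subset\mathcal M_1$, we may assume
$$
0\le G_k\le C_0kN\quad(k\ge k_0),\qquad G_k\le C_0k_0N-c_0\delta_k\quad(k<k_0).
$$
Parts (b) and (c), and the exclusion of $k<k_0$ in (a), follow by substitution.

For $k>k_0$, the GIC penalty exceeds its value at $k_0$ by $\kappa k\phi(k)$, where $\phi(k)=N-k-k_0(N-k_0)/k$. This function is concave. At both ends of $[k_0+1,N/2]$ it is at least $(N-4k_0)/(k_0+1)$. Hence $\kappa k\phi(k)>C_0kN\ge G_k-G_{k_0}$. ◇

### 2.4 A Region on Which One PC Releases All the Others

We now show that the factor $k_0+1$ in Theorem 2(a) is necessary.

**Definition 1.** Fix $0<\omega<1/4$, and let $p=n$ and $w=\lfloor\omega n\rfloor$. Split the rows into blocks $I_1,I_2,I_3$ and the columns into blocks $J_1,J_2,J_3$, of sizes $w,w,n-2w$. Write $s$ and $t$ for the row and column indices within a block. The region $\mathcal S_\omega$ consists of the following entries.

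| | $J_1$ | $J_2$ | $J_3$ |
|---|---|---|---|
| $I_1$ | $s\ge t$ | all | none |
| $I_2$ | all | $s<t$ | all |
| $I_3$ | none | all | all |

For a signal of order $k$, choose subsets $C_1<R_1<C_2<\dots<C_k<R_k$ of $\{1,\dots,w\}$, each of size $g$. In both $I_1$ and $I_2$, the rows indexed by $R_a$ form group $a$. In both $J_1$ and $J_2$, the columns indexed by $C_a$ form group $a$. Let $\alpha^0_i$ and $\beta^0_j$ be the $a$th unit vector of $\mathbb R^k$ on group $a$, and zero outside the groups. Put $M^0=\alpha^0\beta^{0\top}$.

The region consists of five rectangles and two triangles, and it depends neither on $k$ nor on the family. In $I_1\times J_1$, row group $a$ is observed on column group $a'$ exactly when $a\ge a'$. In $I_2\times J_2$, this happens exactly when $a<a'$.

**Lemma 3.** *If $Y$ is supported on $I_3\times J_3$ and has rank at most $k+1$, then the restriction of $M^0+Y$ to $\mathcal S_\omega$ lies in the closure of $\mathcal M_{k+1}$.*

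**Proof.** Let $f_1,\dots,f_{k+1}$ be the unit vectors of $\mathbb R^{k+1}$, and write $Y_{ij}=u_i^\top v_j$. For $z>0$, give group $a$ the vector
$$
I_1:\ f_a-z^{-1}f_{a+1},\qquad I_2:\ f_a,\qquad J_1:\ f_a,\qquad J_2:\ -\sum_{l=a+1}^{k+1}z^{l-a}f_l .
$$
Give $z^{-1/2}u_i$ to $i\in I_3$, give $z^{1/2}v_j$ to $j\in J_3$, and give zero to all other rows and columns.

Between groups $a$ and $a'$, the inner products are as follows.

- On $I_1\times J_2$ and $I_2\times J_1$, they equal $1\{a=a'\}$.
- On $I_1\times J_1$, they equal $1\{a=a'\}-z^{-1}1\{a'=a+1\}$.
- On $I_2\times J_2$, they equal $-z^{a-a'}1\{a>a'\}$.

These agree with $M^0$ wherever they are observed. The inner products equal $Y$ on $I_3\times J_3$, and they are $O(z^{1/2})$ on $I_2\times J_3$ and $I_3\times J_2$. Let $z\to0$. ◇

In contrast, the rank-$k$ model is rigid near $M^0$.

**Lemma 4.** *Let $Z^0$ be the $2k\times2k$ matrix with $Z^0_{ij}=1\{i\equiv j \bmod k\}$. Suppose that $Z$ has rank at most $k$ and*
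$$
\sum_{-k<j-i\le k}(Z_{ij}-Z^0_{ij})^2\le\epsilon^2,
$$
*where $\epsilon\le c/k$ for a small absolute constant $c$. Then $\|Z-Z^0\|_F\le3\epsilon$.*

**Proof.** Let $\Delta=Z-Z^0$. We treat the entries outside the band in increasing order of $|j-i-1/2|$. The induction hypothesis is that $\Delta$, restricted to the band and the treated entries, has norm at most $3\epsilon$.

Let $(i,j)$ be the next entry, and let $i'$ and $j'$ be the other indices congruent to $i$ and $j$. Take the $k+1$ rows from $i$ to $i'$ and the $k+1$ columns from $j$ to $j'$. Every other entry of this submatrix is in the band or already treated. Deleting row $i$ and column $j$ leaves a block within $3\epsilon$ of a permutation matrix. The Schur complement of that block vanishes, and expanding it gives
$$
\Delta_{ij}=\Delta_{ij'}+\Delta_{i'j}-\Delta_{i'j'}+O(\epsilon^2)
$$
with an absolute constant.

The three entries on the right lie in the band, and different $(i,j)$ use disjoint triples. There are $k^2$ entries outside the band. The norm therefore stays at most $2\epsilon+O(k\epsilon^2)\le3\epsilon$. ◇

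**Lemma 5.** *Suppose that $M$ has rank at most $k$ and $\sum_{\mathcal S_\omega}\min\{(M_e-M^0_e)^2,1\}\le R^2$, where $R\le cg/k$. Then $M=(\alpha^0+a)(\beta^0+b)^\top$ for some $n\times k$ matrices $a,b$ with*
$$
\sum_i\min(\|a_i\|^2,1)+\sum_j\min(\|b_j\|^2,1)\le CR^2/g .
$$
*The constants are absolute.*

**Proof.** Choose one pivot uniformly and independently from each of the $4k$ groups. By Markov's inequality, some choice has both of the following properties.

- The truncated squared error on observed crossings of pivot rows and pivot columns is at most $\epsilon^2=3R^2/g^2$.
- The truncated squared error on all observed entries of pivot rows and pivot columns is at most $6R^2/g$.

Since $\epsilon<1$, truncation plays no role in the first property. Order the pivot rows as $I_1,I_2$ and the pivot columns as $J_2,J_1$. The observed crossings then form the band in Lemma 4. Hence all four $k\times k$ pivot blocks of $M$ are within $3\epsilon$ of the identity in Frobenius norm.

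Factor $M=\alpha\beta^\top$ so that the vectors of the pivots in $J_2$ form the identity. The matrices formed by the pivot vectors in $I_1$, $I_2$ and $J_1$, and their inverses, are then within $C\epsilon$ of the identity.

Every row $i$ is observed on all of $J_1$ or on all of $J_2$. Let the rows of $Q$ be the pivot vectors of that block, and let $\Delta_i$ be the errors of row $i$ at those pivots. Then $Q\alpha_i=\alpha^0_i+\Delta_i$, so
$$
a_i=Q^{-1}\Delta_i+(Q^{-1}-I)\alpha^0_i.
$$
Summing truncated squared norms gives at most $CR^2/g+Cg\epsilon^2\le CR^2/g$. Every column is observed on all of $I_1$ or on all of $I_2$, so the same argument applies to $b$. ◇

**Theorem 3.** *On $\mathcal S_\omega$, let $\theta^0=\tau M^0$ with $g=\lfloor w/(2k)\rfloor$. Let $n\to\infty$ in one of two settings.*

*(i) The family is arbitrary, $\tau>0$ is fixed with $[0,\tau]\subset K$, and $1\le k\le n^{1/30}$.*

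*(ii) The family is normal, $\tau=n^2$, and $1\le k=o(n)$.*

*Then $k_0=k$ and*
$$
G_{k+1}-G_k\ge\{1-4\omega-o_P(1)\}(k+2)N .
$$

**Proof.** The fully observed block $I_1\times J_2$ has rank $k$, so $k_0=k$. Let $E$ be the matrix of the $\varepsilon_e$, filled with zeros outside the region. Since $\mathrm E\operatorname{tr}\{(EE^\top)^2\}=O(n^3)$, we may assume $\|E\|_{\rm op}\le n^{0.76}$.

*Step 1: the gain at rank $k+1$.* Let $m=n-2w$ and $v=b''(0)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the block $I_3\times J_3$ of $E$, and let $vY$ be its best approximation of rank $k+1$. The Marchenko–Pastur law gives $s_{k+1}^2\ge\{4-o_P(1)\}vm$.

In setting (i) we use the delocalization theorem of [5]. For an $m\times m$ matrix with iid centered entries having all moments, with probability tending to one, the left and right singular vectors of the $m/2$ largest singular values have all coordinates at most $m^{-0.4}$ in size. Thus $\max|Y_{ij}|\le Ckn^{-0.04}\to0$.

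In both settings, therefore, $2B_e(Y_e)=\{1+o(1)\}vY_e^2$ uniformly. Lemma 3 and continuity give
$$
G_{k+1}\ge2L(\theta^0+Y)=\{1-o_P(1)\}\sum_{l\le k+1}s_l^2/v\ge\{2-4\omega-o_P(1)\}(k+1)N. \tag{4}
$$
It remains to prove
$$
G_k\le\{1+o_P(1)\}kN. \tag{5}
$$

*Step 2: the tangent space.* Let $\mathcal T$ be the linear space of matrices $a\beta^{0\top}+\alpha^0b^\top$ restricted to the region. Its dimension is at most $kN$. Put $\|T\|_v^2=\sum_e\operatorname{var}(x_e)T_e^2$. Then
$$
\sup_{T\in\mathcal T}\{2\langle E,T\rangle-\|T\|_v^2\}\le\{1+o_P(1)\}kN. \tag{6}
$$
Indeed, the left side is the squared norm of a fixed projection of independent standardized variables. Its mean is $\dim\mathcal T$ and its variance is $O(kN)$.

To prove (5), it suffices to consider $\theta\in\mathcal M_k$ with $L(\theta)\ge0$. By Theorem 1 we may assume $D(\theta)\le Ckn$ for all such $\theta$. Lemma 5 applies to a rank-$k$ completion of $\theta/\tau$ and gives
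$$
\Delta:=\theta-\theta^0=\tau(a\beta^{0\top}+\alpha^0b^\top+ab^\top).
$$
In setting (ii), we have $\|a\|_F^2+\|b\|_F^2\le Ckn/\tau^2$, so $\|\tau ab^\top\|_F=o(1)$. Since $\|E\|_F=O_P(n)$, (5) follows from (6).

In setting (i), the truncated sum in Lemma 5 is at most $Ck^2$. Call row $i$ *bad* if $\|a_i\|>n^{-1/20}$, and define bad columns in the same way. At most $Cn^{1/6}$ rows and columns are bad.

*Step 3: bad rows and columns are not too large.* Choose $x_-<x_+$ such that both $\{x\le x_-\}$ and $\{x\ge x_+\}$ have positive probability. The cumulant function is at least $tx_+-C$ at $t\ge0$, and at least $tx_--C$ at $t\le0$. Hence
$$
L_e(\Delta_e)\le C-c|\theta_e|\quad\text{if }\ \theta_e\ge\tau,\ x_e\le x_-,\quad\text{or if }\ \theta_e\le0,\ x_e\ge x_+. \tag{7}
$$
By Theorem 1, Chernoff bounds and a union bound, the following hold for every row with probability tending to one.

- The loglikelihood ratio of the region without this row is at most $Ckn$ throughout $\mathcal M_k$.
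- The sum of $L_e^*$ over the row is at most $Cn$.
- In each column group fully observed in the row, at least $cg$ entries have $x_e\le x_-$ and at least $cg$ have $x_e\ge x_+$.

Let $h$ be the largest absolute coordinate of $\alpha^0_i+a_i$, attained at coordinate $l$, and suppose $h\ge2$. Row $i$ is fully observed on a column group with label $l$. On the columns of that group that are not bad, $\theta_{ij}$ has a constant sign and size at least $\tau h/2$, because $\sqrt k\,n^{-1/20}\to0$.

By (7), $0\le L(\theta)\le Ckn-cgh$. Thus $h\le Ck^2$ and $\|a_i\|\le Ck^{5/2}\le Cn^{1/12}$. The same holds for columns. Consequently,
$$
\|a\|_F^2+\|b\|_F^2\le Ck^7\le Cn^{7/30}.
$$

*Step 4: reduction to the tangent space.* Obtain $a'$ and $b'$ by setting the bad vectors to zero, and put $T=\tau(a'\beta^{0\top}+\alpha^0b'^\top)\in\mathcal T$. By Bernstein's inequality we may assume that all rows of $E\beta^0$ and $E^\top\alpha^0$ have norm at most $\sqrt n\log n$. Then
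$$
|\langle E,\Delta-T\rangle|\le Cn^{1/6+1/12+1/2}\log n+Cn^{0.76+7/30}=o(n).
$$

Obtain $\Delta'$ from $\Delta$ by setting the bad rows and columns to zero. Its entries are $O(n^{-1/20})$, so $\|\Delta'\|_v^2\le CD(\theta)\le Ckn$. Also,
$$
\|\Delta'-T\|_v^2\le C\|a\|_F^2\|b\|_F^2+Cn^{1/6}(\|a\|_F^2+\|b\|_F^2)=o(n).
$$
Since $B_e\ge0$, a Taylor expansion gives
$$
2\sum_eB_e(\Delta_e)\ge\{1-o(1)\}\|\Delta'\|_v^2=\|T\|_v^2-o(kn).
$$
Thus $2L(\theta)\le2\langle E,T\rangle-\|T\|_v^2+o(kn)$ uniformly, and (6) proves (5). Subtracting (5) from (4) completes the proof. ◇

The signal in Theorem 3 has a unique rank-$k$ completion, by Lemma 5 with $R=0$. It is also strong. A matrix of rank $j$ is at truncated squared distance at least $k-j$ from the $k\times k$ identity: if $t$ errors exceed one, the remaining errors have squared norm at least $k-j-t$. Averaging over pivots in $I_1\times J_2$ gives $\delta_j\ge c(k-j)n^2/k^2$ in setting (i). So $\hat k_Q$ and $\hat k_J$ are consistent on these examples.

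### 2.5 A Lower Bound for Every Estimator

On a full normal matrix, thresholding the singular values finds $k_0$ as soon as $\delta_{k_0-1}\ge CN$. Theorem 2(c) requires $Ck_0N$. The next theorem shows that this is nearly the best possible. Its proof uses moment matching, as in [12, 10].

**Theorem 4.** *Consider normal data on $\mathcal S_\omega$, with $k\to\infty$ and $k=o(n)$. There is an absolute $c>0$ such that every estimator $\hat k$ satisfies*
$$
\sup P_{\theta^0}(\hat k\ne k_0)\ge\tfrac12-o(1),
$$
*where the supremum is over all $\theta^0$ with $k_0\in\{k,k+1\}$ and $\delta_{k_0-1}\ge ckN/\log^4k$.*

**Proof.** Put $h=\lceil\log k\rceil$, $r=\lfloor k/h\rfloor$ and $m=n-2w$.

*Step 1: the parameters.* Let $M^0$ be a signal of order $r$ with $g=1$, whose groups have indices in $(k,3k]$. Let $M^1$ be the identity of order $k-r$ on rows $3k+1,\dots,4k-r$ of $I_1$ and columns $1,\dots,k-r$ of $J_1$, and zero elsewhere. This block is fully observed, as are the crossings of its rows and columns with all groups. For $Y$ supported on $I_3\times J_3$, put
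$$
\theta(Y)=\tau(M^0+M^1)+Y.
$$

If $Y$ has rank at most $k-r$, then $\theta(Y)\in\mathcal M_k$. The reason is that $M^1$ and $Y$ can share $k-r$ components, since $I_1\times J_3$ and $I_3\times J_1$ are unobserved. The block of $M^1$ and the groups in $I_1$ and $J_2$ form a fully observed copy of $\tau I_k$, so $\delta_{k-1}\ge\tau^2$.

If $Y$ has rank at most $k$, split it into parts of ranks at most $r$ and $k-r$. Lemma 3 then shows that $\theta(Y)$ lies in the closure of $\mathcal M_{k+1}$.

We claim that, for fixed $n$ and uniformly over bounded $Y$,
$$
\operatorname{dist}\{\theta(Y),\mathcal M_k\}\ge\operatorname{dist}(Y,\{\text{rank}\le k-r\})-O(1/\tau). \tag{8}
$$
The left side is at most $\|Y\|_F$, so consider a matrix $M$ of rank at most $k$ within $O(1)$ of $\theta(Y)$ on the region. Eliminate the block of $M^1$ by a Schur complement. This shows that the $2r\times2r$ submatrix of $M$ on the groups is within $O(1/\tau)$ of rank $r$. By Lemma 4, its block in $I_2\times J_2$ is $\tau I_r+O(1)$.

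Next eliminate this last block from $M$. The adjoining entries in $I_2\times J_3$ and $I_3\times J_2$ are $O(1)$. Hence $M$ on $I_3\times J_3$ is within $O(1/\tau)$ of rank $k-r$, which proves (8).

*Step 2: two priors.* Let $\lambda^2=m/(2e^2h)$. For $\nu\in\{0,1\}$, put
$$
Z_\nu=\lambda\sum_{l=1}^h\sin\{\pi(l-\nu/2)/h\}\,u_lv_l^\top,
$$
where $(u_l)$ and $(v_l)$ are independent uniform orthonormal $h$-frames in $\mathbb R^m$. Let $Y_\nu$ be a sum of $r$ independent copies of $Z_\nu$. Since $Z_0$ has rank $h-1$, $Y_0$ has rank at most $k-r$.

All $h$ coefficients of $Z_1$ are at least $\lambda/h$. Generate the $r$ left frames as the polar factors of the blocks of one $m\times rh$ Gaussian matrix. Their concatenation has least singular value at least the inverse condition number of that matrix, which is $1-o_P(1)$. The same holds for the right frames.

With probability tending to one, $Y_1$ therefore has $rh$ singular values at least $\lambda/(2h)$. Its squared distance from rank $k-r$ is then at least
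$$
(r-h)\lambda^2/(4h^2)\ge2ckN/\log^4k .
$$
For large $\tau$, every $\theta(Y_0)$ is admissible with $k_0=k$. By (8), with probability tending to one, $\theta(Y_1)$ is a limit of admissible parameters with $k_0=k+1$. The law of the data is continuous in the parameter, so it suffices to show that the two mixture laws have total variation distance $o(1)$.

*Step 3: the distance between the mixtures.* The expectation of a polynomial in $Z_\nu$ of degree below $2h$ is a symmetric polynomial of degree below $h$ in the squared coefficients. For $j<h$, the sum $\sum_l\sin^{2j}(\pi l/h+\phi)$ does not depend on $\phi$. Hence $Z_0$ and $Z_1$ have the same moments of degree below $2h$. All their odd moments vanish.

Let $p_\nu$ be the density of $Z_\nu$ plus noise relative to pure noise, and let $Z'_\nu$ be an independent copy of $Z_\nu$. In $L^2$ of pure noise,
$$
\|p_0-p_1\|^2=\sum_j\frac{\|\mathrm EZ_0^{\otimes j}-\mathrm EZ_1^{\otimes j}\|^2}{j!}\le2\sum_{\nu}\ \sum_{j\ge2h,\ j\text{ even}}\frac{\mathrm E\langle Z_\nu,Z'_\nu\rangle^j}{j!}.
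$$
For even $j$, the length of the projection of a uniform unit vector onto $t$ dimensions has $L^j$ norm at most $\sqrt{(t+j-2)/m}$. Applying this to $u_l$ with $t=1$ and to $v_l$ with $t=h$ gives $\|u_l^\top Z'_\nu v_l\|_{L^j}\le2\lambda j/m$ for $j\ge2h$. Thus
$$
\|\langle Z_\nu,Z'_\nu\rangle\|_{L^j}\le2h\lambda^2j/m=j/e^2.
$$
Each term of the last sum is at most $e^{-j}$, so the total variation distance for one copy is at most $2e^{-h}$.

Replace the $r$ copies one at a time. Adding an independent matrix cannot increase total variation, and the data outside $I_3\times J_3$ have the same law under both priors. The total distance is at most $2re^{-h}\le2/h\to0$. ◇

## 3 Application

The first consequence locates the rank at which BIC stops being valid for all shapes.

**Corollary 1.** *Fix a family and $\epsilon\in(0,1)$, and let $N\to\infty$.*

*(a) If $k_0+1\le(1-\epsilon)C_0^{-1}\log|\mathcal S|$, then on every region the probability that BIC overestimates $k_0$ tends to zero.*

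*(b) If $\omega$ is small enough and $k_0+2\ge(1+\epsilon)\log|\mathcal S_\omega|$, then in both settings of Theorem 3 the probability that BIC selects $k_0$ tends to zero.*

**Proof.** Part (a) follows from Theorem 2(a). For (b), the BIC penalty grows by at most $N\log|\mathcal S_\omega|$ from $k_0$ to $k_0+1$. By Theorem 3 the gain grows by more. ◇

Take setting (ii) with $k_0=\lceil\log^2n\rceil$. The region has positive density, the dispersion is known, and the nonzero singular values of the signal equal $2g\tau\ge|\mathcal S_\omega|$. All assumptions of Theorem 2 of [15] hold. That theorem and its corollary for BIC are therefore false as stated. Their proof applies the regular chi-square approximation to an overfitted model, which is singular at the truth.

For normal data with $n=p$ and $k_0=o(n)$, Theorems 2(a) and 3 place the smallest $\kappa$ that protects against overfitting on every region between $k_0+2$ and $4(k_0+1)$, up to factors $1+o(1)$. This regime occurs in practice. The lung example of [15] has $\log|\mathcal S|\approx12$ and selects $38$ PCs. Our results do not show that this particular estimate is wrong, but they rule out a justification of it that ignores the shape.

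The second consequence covers all deterministic penalties.

**Corollary 2.** *Suppose that minimizing $\pi_n(k)-G_k$ is consistent uniformly over the signals in setting (i) of Theorem 3. Then, uniformly in $1\le k\le n^{1/30}$,*
$$
\pi_n(k+1)-\pi_n(1)\ge\{1-4\omega-o(1)\}\,\frac{k(k+5)}2\,N .
$$

**Proof.** Apply Theorem 3 along the sequence of ranks that minimizes $\{\pi_n(k+1)-\pi_n(k)\}/(k+2)$. Consistency forces this minimum to be at least $\{1-4\omega-o(1)\}N$. Now sum the increments. ◇

Theorem 2(b) attains the order $k^2N$ on every region. This is therefore the minimal order of a penalty for arbitrary shapes, in every exponential family.

## 4 Discussion

On a full matrix, the gain from one more PC is comparable to the number of parameters it adds. On a shaped region, the gain can be comparable to the number of parameters in the whole model. Theorem 1 shows that it is never of larger order. Together these facts determine the penalty for FPCA, the range in which BIC is valid, and, up to logarithms of the rank, the signal needed to count the PCs.

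Several questions remain. The exact leading constant is not determined, and Theorem 4 leaves a factor $\log^4k$. We assume a canonical link and a known common dispersion. Theorem 1 also covers column intercepts, with $d=kN+p$ and adjusted constants, but column-specific unknown dispersions need a separate argument. Finally, as in [15], the estimators use the global maximum of the likelihood, and we do not address how to compute it.
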